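# An Elementary Proof of a Corrected Posterior Contraction Theorem for Density Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen and Ghosal (2017) stated $L_2$- and $L_\infty$-posterior contraction rates for the derivatives of a positive density of known smoothness $\alpha$, under a B-spline series prior with a link function. We give a short self-contained proof based on a histogram, with no sieve, entropy bound or empirical process inequality. For the exponential link and $\alpha\ge 1/2$, which includes every univariate case in which a derivative is estimated, we obtain their theorem with no added assumption. We also remove their tail condition on the prior and improve the $L_\infty$-rate by a factor $\sqrt{\log n}$. For a general link we add a condition on the normalizing constant. In the remaining cases with $\alpha\le1/2$ we require the posterior to concentrate on densities bounded away from zero and infinity. Counterexamples show that neither addition can simply be omitted, so the original statement is false in its full generality. The same proof covers isotropic and anisotropic densities on $[0,1]^d$, with the threshold $d/2$ in place of $1/2$.

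**AMS subject classification** Primary: 62G20, Secondary: 62G07

**Keywords** B-spline · density derivative · method of types · norming set · posterior contraction rate

## 1 Introduction

The modes, ridges and score function of a probability density are all defined through its derivatives. It is therefore useful to know whether a posterior distribution that recovers a density also recovers its derivatives. The general theory of Ghosal et al (2000) does not settle this, because two densities can be close in Hellinger distance and have very different slopes.

Shen and Ghosal (2017) studied the question for priors that apply a link function to a random B-spline series and normalize the result. Their proof first obtains an $L_1$-rate from a sieve and an entropy bound. It passes to the $L_2$- and $L_\infty$-distances by the results of Giné and Nickl (2011), which rest on Talagrand's inequality and moment bounds for empirical processes. It then reaches the derivatives through simultaneous spline approximation and the estimates of Yoo and Ghosal (2016) for B-spline Gram and derivative matrices. We know of no other proof of their theorem. Among related results, Knapik and Salomond (2018) transferred rates between metrics in white noise and regression models. Dolera et al (2026) obtained minimax rates for density derivatives by Wasserstein methods, under Gaussian series priors in a Hilbert scale.

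In this paper we give a proof in two steps. We cut each knot interval into a fixed number of bins. A count of the possible histograms shows that the posterior recovers the bin probabilities, and this needs only a lower bound on prior mass. The mean value theorem then gives a point in each bin at which a posterior draw is close to the true density. A polynomial that is small at these points is small on the whole knot interval, together with its derivatives. Summing over the intervals gives the $L_2$-rate, and taking the maximum gives the $L_\infty$-rate. None of the results used in the original proof is invoked.

The ingredients are classical. Tests based on partitions, and their use for posterior consistency, go back to Barron (1988, 1989). The counting bound is the method of types (Hoeffding, 1965). Treating the numerator and denominator of the posterior separately is due to Schwartz (1965). The polynomial inequality is the norming set argument of scattered data approximation (Jetter et al, 1999; Wendland, 2005), and our approximating spline is a quasi-interpolant in the manner of de Boor and Fix (1973). Our contribution is to combine them so that no preliminary rate for the density itself is needed.

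The original statement cannot be proved in its full generality, because it is false in two respects. First, its proof asserts that the normalizing constant is close to one whenever the normalized density is close to the truth. This does not follow, and for some smooth links the conclusion fails. Second, Theorem 3 of Giné and Nickl (2011) requires the posterior to concentrate on bounded densities, and yields the stated $L_2$-rate only for $\alpha>1/2$. For $\alpha<1/2$ the conclusion can fail even with the exponential link. We add one condition for each of these points. Both hold automatically for the exponential link when $\alpha\ge1/2$.

Section 2 fixes the notation. Sections 3 and 4 state the univariate and multivariate results. Section 5 gives the counterexamples and Section 6 discusses what remains open. All proofs are in Section 7.

## 2 Notation

The observations $X_1,\dots,X_n$ are i.i.d. with density $p_0$ on $[0,1]^d$, and $E_0$ denotes expectation under their law. The prior is $\Pi$ and the posterior is $\Pi_n$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$, the data, the coefficient vector or the location in the cube. We write $a\asymp b$ if $a\lesssim b\lesssim a$. For a multi-index $r\in\{0,1,\dots\}^d$, let $|r|=\sum_k r_k$ and $x^r=\prod_kx_k^{r_k}$, and let $D^r$ be the mixed partial derivative. The coordinate vectors are $e_1,\dots,e_d$.

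The smoothness levels $\alpha_1,\dots,\alpha_d>0$ are either all equal to a real number $\alpha$ (the isotropic case, which includes $d=1$) or all integers (the anisotropic case). Put
$$
R=\Big\{r:\sum_k r_k/\alpha_k<1\Big\},\qquad m=\lceil\max_k\alpha_k\rceil,\qquad \gamma=\max_k\alpha_k-m+1\in(0,1].
$$
Then $|r|\le m-1$ for $r\in R$. We call $f$ *$\alpha$-smooth* if $D^rf$ is Hölder continuous with exponent $\gamma$ for every $r\in R$. Its smoothness norm is the largest of the corresponding Hölder norms.

In the isotropic case this is the usual Hölder class. In the anisotropic case it contains the class of Shen and Ghosal (2017), since bounds on $D^rf$ and $D^{(\alpha_k-r_k)e_k}D^rf$ imply a bound on the intermediate derivative $D^{e_k}D^rf$. If $f$ is $\alpha$-smooth and $G$ is $C^m$ on a compact interval containing its range, then the chain rule shows that $G(f)$ is $\alpha$-smooth. Its norm is bounded in terms of the norm of $f$ and $\|G\|_{C^m}$.

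## 3 Univariate density function

Divide $[0,1]$ into equal intervals of length $h$, whose interiors we call *cells*. Let $B_1,\dots,B_J$ be the B-splines of order $q$ on this partition, with $q$-fold knots at $0$ and $1$, so that $J=q-1+1/h$. They are non-negative and sum to one, and each is supported on an interval of length at most $qh$. On every cell they are polynomials of degree less than $q$. Derivatives and their norms are computed on the cells. The model is
$$
p_\theta=\frac{\Psi(s_\theta)}{c_\theta},\qquad s_\theta=\sum_{j=1}^J\theta_jB_j,\qquad c_\theta=\int\Psi(s_\theta).\tag{1}
$$
Let $\epsilon_{n,r}=(n/\log n)^{-(\alpha-r)/(2\alpha+1)}$ and $\epsilon_n=\epsilon_{n,0}$. We make the following assumptions.

(A1) $\Psi:\mathbb R\to(0,\infty)$ is strictly monotone and $C^m$, and $\Psi^{-1}$ is $C^m$ on an interval $Y=[\underline M,\bar M]\subset(0,\infty)$.

(A2) $f_0=\Psi^{-1}(p_0)$ is $\alpha$-smooth, where $0<\alpha\le q$.

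(A3) $\underline M<p_0<\bar M$ everywhere.

(A4) $J\asymp(n/\log n)^{1/(2\alpha+1)}$.

(A5) For some $L>\|f_0\|_\infty$ and $c_1>0$, all large $n$ and all $\theta_0\in[-L,L]^J$,
$$\Pi(\|\theta-\theta_0\|_\infty\le\epsilon_n)\ge e^{-c_1J\log n}.$$

These follow from the conditions with the same labels in Shen and Ghosal (2017). In particular, their assumptions on the prior are
$$
\Pi(\|\theta-\theta_0\|_2\le\epsilon)\ge e^{-c_1J\log(1/\epsilon)},\qquad
\Pi(\|\theta\|_\infty>M)\le Je^{-c_1'M^{\kappa_1}}\tag{2}
$$
for bounded $\theta_0$ and large $M$. We use the first inequality only at $\epsilon=\epsilon_n$, and we do not use the second.

Since $s_\theta=\Psi^{-1}(c_\theta p_\theta)$, what matters is the behavior of $\Psi^{-1}$ on $c_\theta Y$, whereas (A1) controls it only on $Y$. For $c>0$ define
$$
g_c(y)=\Psi^{-1}(cy),\qquad \kappa(c)=\frac{\max_{1\le j\le m}\sup_Y|g_c^{(j)}|}{\inf_Y|g_c'|},
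$$
with $\kappa(c)=\infty$ unless $g_c$ is defined and $C^m$ on $Y$. The two added conditions are as follows.

(A6) $\Pi_n\{\kappa(c_\theta)\le K\}\to1$ a.s., for some constant $K$.

(A7) One of the following holds:
- (i) $\alpha>1/2$;
- (ii) $\alpha=1/2$ and $\Psi=\exp$;
- (iii) $\Pi_n\{\underline M\le p_\theta\le\bar M\}\to1$ a.s.

For the exponential link $g_c'(y)=1/y$, so $\kappa$ is constant and (A6) holds for every prior. It also holds for every prior with the softplus link $\log(1+e^t)$. There $g_c'(y)=c/(1-e^{-cy})$, and $\kappa$ is bounded because $g_c'\to1/y$ as $c\to0$ and $g_c'/c\to1$ as $c\to\infty$, uniformly on $Y$ with all derivatives.

For an arbitrary link, (A1) and the inverse function theorem make $\kappa$ bounded near $c=1$. Thus (A6) is weaker than the concentration of $c_\theta$ at one that the original proof uses. Condition (A7) is no restriction when a derivative of order $r\ge1$ is estimated, since then $\alpha>1$. Finally, suppose that $\Psi$ is a $C^m$-diffeomorphism onto $(0,\infty)$ and the coefficients are uniformly bounded under the prior. Then both conditions hold for every $\alpha$ once $Y$ is large enough.

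**Theorem 1** *Under (A1)–(A7) there is a constant $M$ such that, almost surely,*
$$
\Pi_n\Big\{\|D^r(p_\theta-p_0)\|_2\le M\epsilon_{n,r},\ \ \|D^r(p_\theta-p_0)\|_\infty\le M\sqrt J\,\epsilon_{n,r}\ \text{ for all }r\in R\Big\}\to1.\tag{3}
$$
*In particular, (A1)–(A5) suffice for the exponential link with $\alpha\ge1/2$ and for the softplus link with $\alpha>1/2$.*

Here $R$ is the set of integers in $[0,\alpha)$. Theorem 1 of Shen and Ghosal (2017) has an arbitrary sequence $M_n\to\infty$ in place of $M$, and its $L_\infty$-rate is
$$
\zeta_{n,r}=\epsilon_{n,r}(n\epsilon_n^2)^{1/2}\asymp\sqrt{J\log n}\;\epsilon_{n,r}.
$$
Hence (3) implies its conclusion.

*Remark 1* Those authors also consider the identity link, with $p_\theta=\sum_j\theta_jB_j/\int B_j$ and $\theta$ in the unit simplex. Suppose that $p_0$ is positive and $\alpha$-smooth with $1/2\le\alpha\le q$, and that (A4) holds. Suppose also that for each $L$ there is a $c_1$ such that $\Pi(\|\theta-\theta_0\|_\infty\le\epsilon_n/J)\ge e^{-c_1J\log n}$ for all $\theta_0$ in the simplex with $1/L\le J\theta_{0,j}\le L$. Then (3) holds in this model too.

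## 4 Multivariate density functions

On $[0,1]^d$ we use $J_k$ B-splines of order $q_k$ and knot spacing $h_k$ in direction $k$. The model is again (1), where $B_1,\dots,B_J$ are now the $J=\prod_kJ_k$ tensor products. The cells are open boxes with side lengths $h=(h_1,\dots,h_d)$. Let $\alpha^*=d/\sum_k\alpha_k^{-1}$, and put
$$
\epsilon_n=(n/\log n)^{-\alpha^*/(2\alpha^*+d)},\qquad \epsilon_{n,r}=\epsilon_n^{\,1-\sum_kr_k/\alpha_k}.
$$
Conditions (A2), (A4) and (A7) are replaced by the following.

(B1) $f_0=\Psi^{-1}(p_0)$ is $\alpha$-smooth, isotropic or anisotropic, with $\alpha_k\le q_k$ for every $k$.

(B2) $J_k\asymp\epsilon_n^{-1/\alpha_k}$ for every $k$.

(B3) One of the following holds:
- (i) $\alpha^*>d/2$;
- (ii) $\alpha^*=d/2$ and $\Psi=\exp$;
- (iii) $\Pi_n\{\underline M\le p_\theta\le\bar M\}\to1$ a.s.

**Theorem 2** *Under (A1), (A3), (A5), (A6) and (B1)–(B3), there is a constant $M$ such that (3) holds almost surely.*

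This gives the conclusions of Theorems 2 and 3 of Shen and Ghosal (2017) under the added conditions (A6) and (B3). Both are automatic for the exponential link when $\alpha^*\ge d/2$. Theorem 1 is the case $d=1$.

## 5 Counterexamples

The first inequality in (2) is printed for all $\epsilon>0$, which no prior can satisfy (take $\epsilon>1$). We read it in the sense in which it holds for the normal priors given as examples there. That is, for every $a>0$ and $L>0$ it holds for $\epsilon\le J^{-a}$ and $\theta_0\in[-L,L]^J$, with $c_1$ depending on $a$ and $L$.

**Proposition 1** *Let $d=1$, $p_0\equiv1$, $q\ge2$ and $0<\alpha\le q$, and assume (A4). In each case below there are priors satisfying both parts of (2), and densities $p_J^*$, such that $\Pi_n\{p_\theta=p_J^*\}\to1$ a.s. and the stated property holds.*

*(a) For a suitable $C^\infty$-diffeomorphism $\Psi:\mathbb R\to(0,\infty)$, we have $\|D^r(p_J^*-p_0)\|_2\to\infty$ for every $r\in R$.*

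*(b) For $\Psi=\exp$ and $\alpha<1/2$, both $\|p_J^*-p_0\|_2/\epsilon_n$ and $\|p_J^*-p_0\|_\infty/\zeta_{n,0}$ tend to infinity.*

*(c) For $\Psi=\exp$ and $\alpha\ge1/2$, we have $\|D^r(p_J^*-p_0)\|_\infty\gtrsim\sqrt J\,\epsilon_{n,r}$ for every $r\in R$.*

The examples in (a) and (b) satisfy the hypotheses of the original theorem and violate its conclusion. Part (a) with $\alpha>1/2$ shows that (A6) cannot be deleted from Theorem 1, and part (b) shows the same for (A7). Part (c) shows that the $L_\infty$-rate in Theorem 1 is the best possible over this class of priors.

## 6 Discussion

The statistical step of the proof is short because a histogram with $O(J)$ bins has only $e^{O(J\log n)}$ possible values. The prior mass condition already costs a factor of this size, so a union bound loses nothing in the rate.

Shen and Ghosal (2017) asked whether their suboptimal $L_\infty$-rate comes from the proof or from the prior. For the exponential link and $\alpha\ge1/2$, Theorem 1 and Proposition 1(c) show that exactly a factor $\sqrt{\log n}$ can be removed under their assumptions. This agrees with the limits of testing arguments found by Hoffmann et al (2015). Particular priors can do better, as the wavelet priors of Castillo (2014) show.

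Our counterexamples use priors with dependent coefficients. We do not know how far (A6) and (A7) can be relaxed when the coefficients are independent. We have also not settled the boundary case $\alpha=1/2$ for a general link without (A7)(iii).

## 7 Proofs

We work in dimension $d$ and take $n$ large. By (B2),
$$
h_k^{\alpha_k}\asymp\epsilon_n,\qquad h^{-r}\epsilon_n\asymp\epsilon_{n,r},\qquad n\epsilon_n^2\asymp J\log n,\qquad J\epsilon_n^2\asymp(n/\log n)^{\frac{d-2\alpha^*}{d+2\alpha^*}}.\tag{4}
$$
Let $\mathcal Q$ be the space of polynomials of degree less than $q_k$ in $x_k$ for each $k$. For a function $u$ on a cell $I$, put
$$
|u|_I=\max_{r\in R}\ h^r\sup_I|D^ru|.
$$
The first lemma collects three standard facts, which we prove for completeness. Lemmas 2 and 3 are the two steps of the argument.

**Lemma 1** *Let $f$ be $\alpha$-smooth with norm $\lesssim1$, and let $T_z(x)=\sum_{r\in R}D^rf(z)(x-z)^r/r!$, which belongs to $\mathcal Q$.*

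*(a) If $r\in R$ and $|x_k-z_k|\le q_kh_k$ for all $k$, then $h^r|D^r(f-T_z)(x)|\lesssim\epsilon_n$.*

*(b) There is a vector $\theta_0$ with $\|s_{\theta_0}-f\|_\infty\lesssim\epsilon_n$ whose coordinates are uniformly within $o(1)$ of the range of $f$.*

*(c) There is an integer $\ell$, independent of $n$, with the following property. If a cell $I$ is divided into $\ell^d$ congruent open boxes $\Delta$ by cutting each side into $\ell$ parts, and $x_\Delta\in\Delta$ are arbitrary points, then*
$$
|P|_I\lesssim\max_{\Delta\subset I}|P(x_\Delta)|\qquad\text{for all }P\in\mathcal Q.
$$

*Proof* (a) In the isotropic case this is Taylor's theorem. In the anisotropic case, let $\omega_r$ be the essential supremum of $h^r|D^r(f-T_z)|$ over the indicated $x$. For $r\in R$ this derivative vanishes at $z$, so $\omega_r\le\sum_kq_k\omega_{r+e_k}$. If $\beta=r+e_k\notin R$, then $D^\beta T_z=0$ and $D^\beta f$ is bounded, so $\omega_\beta\lesssim h^\beta\lesssim\epsilon_n$ by (4). Downward induction on $|r|$ gives the claim.

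(b) Write $P=\sum_j\lambda_j(P)B_j$ for $P\in\mathcal Q$. In one variable, the identity of Marsden (1970) says that for $i<q$ the coefficient $\lambda_j((\cdot-z)^i)$ is the average of all products of $i$ of the $q-1$ numbers $\tau-z$, where $\tau$ runs over the inner knots of $B_j$. It equals $1$ for $i=0$, and is at most $(qh)^i$ in absolute value when $z\in\operatorname{supp}B_j$. Taking tensor products and expanding $P$ about $z$, we get
$$
|\lambda_j(P)-P(z)|\lesssim\sum_{r\ne0}h^r|D^rP(z)|,\qquad z\in\operatorname{supp}B_j.\tag{5}
$$
Choose $z_j\in\operatorname{supp}B_j$ and set $\theta_{0,j}=\lambda_j(T_{z_j})$. By (5), $\theta_{0,j}=f(z_j)+o(1)$. Since $f(x)=T_x(x)$,
$$
s_{\theta_0}(x)-f(x)=\sum_j\lambda_j(T_{z_j}-T_x)B_j(x).
$$
Whenever $B_j(x)\neq0$, its coefficient in this sum is $O(\epsilon_n)$, by (5) with $z=x$ and part (a).

(c) Rescale $I$ to the unit cube. As $\mathcal Q$ is finite dimensional, there is a constant $A$ such that both $|P|_I$ and the Lipschitz constant of $P$ for the maximum norm are at most $A\sup_I|P|$. Hence
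$$
\sup_I|P|\le\max_\Delta|P(x_\Delta)|+(A/\ell)\sup_I|P|,
$$
and any $\ell\ge2A$ will do. ∎

Fix this $\ell$ and call the boxes $\Delta$ *bins*. There are $N\asymp J$ bins in all, each of volume $1/N$. Let $\pi_\theta$, $\pi_0$ and $\hat\pi$ be the vectors of bin probabilities under $p_\theta$, $p_0$ and the empirical distribution. Write $\mathrm{KL}(\nu,\pi)=\sum_\Delta\nu(\Delta)\log\{\nu(\Delta)/\pi(\Delta)\}$.

**Lemma 2** *There is a constant $M_0$ such that, almost surely, $\mathrm{KL}(\hat\pi,\pi_0)\le M_0\epsilon_n^2$ for all large $n$, and $\Pi_n\{\mathrm{KL}(\hat\pi,\pi_\theta)>M_0\epsilon_n^2\}\to0$.*

*Proof* Let $P_\pi$ denote the law of $\hat\pi$ when the bin probabilities are $\pi$. The vector $\hat\pi$ has at most $(n+1)^N$ possible values $\nu$. For each of them the multinomial formula gives $P_\pi(\hat\pi=\nu)=P_\nu(\hat\pi=\nu)\,e^{-n\mathrm{KL}(\nu,\pi)}$. Therefore
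$$
P_\pi\{\mathrm{KL}(\hat\pi,\pi)>M_0\epsilon_n^2\}\le(n+1)^Ne^{-M_0n\epsilon_n^2}.\tag{6}
$$
For large $M_0$ this is summable by (4), and the first claim follows from the Borel–Cantelli lemma.

Let $\Lambda_\theta=\prod_i(p_\theta/p_0)(X_i)$ and $Z=\int\Lambda_\theta\,d\Pi$. Let $F$ be a set of coefficient vectors, possibly depending on $\hat\pi$, and let $U$ be a fixed set with $\Pi(U)>0$. Then
$$
\Pi_n(F)\le\Pi_n(F)^{1/2}=Z^{-1/2}\Big(\int_F\Lambda_\theta\,d\Pi\Big)^{1/2},\qquad Z^{-1}\le\Pi(U)^{-2}\int_U\Lambda_\theta^{-1}\,d\Pi,
$$
the second by Jensen's inequality. The Cauchy–Schwarz inequality and Fubini's theorem now give
$$
\{E_0\Pi_n(F)\}^2\le\frac{\sup_{\theta\in U}\big(\int p_0^2/p_\theta\big)^n}{\Pi(U)}\int P_{\pi_\theta}(\theta\in F)\,d\Pi(\theta).\tag{7}
$$

Take $\theta_0$ from Lemma 1(b) with $f=f_0$, and let $U=\{\|\theta-\theta_0\|_\infty\le\epsilon_n\}$. For $\theta\in U$, each of
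$$
\|s_\theta-f_0\|_\infty,\qquad\|\Psi(s_\theta)-p_0\|_\infty,\qquad|c_\theta-1|,\qquad\|p_\theta-p_0\|_\infty
$$
is in turn $O(\epsilon_n)$. Hence $\int p_0^2/p_\theta=1+\int(p_\theta-p_0)^2/p_\theta=1+O(\epsilon_n^2)$. By (A5) and (4), the fraction in (7) is at most $e^{Cn\epsilon_n^2}$.

For $F=\{\theta:\mathrm{KL}(\hat\pi,\pi_\theta)>M_0\epsilon_n^2\}$, the last integral in (7) is at most the right side of (6). Thus $\sum_nE_0\Pi_n(F)<\infty$ when $M_0$ is large, and so $\Pi_n(F)\to0$ almost surely. ∎

Let $a_\Delta=N\pi_\theta(\Delta)$ and $a^0_\Delta=N\pi_0(\Delta)$ be the averages of $p_\theta$ and $p_0$ over $\Delta$, and put
$$
\delta_I=\epsilon_n+\max_{\Delta\subset I}|a_\Delta-a_\Delta^0|.
$$

**Lemma 3** *Given $K$, there is a constant $\delta_0>0$ with the following property. If $\kappa(c_\theta)\le K$, and either $\delta_I\le\delta_0$ or $p_\theta(I)\subset Y$, then $|p_\theta-p_0|_I\lesssim\delta_I$.*

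*Proof* Write $g=g_{c_\theta}$ and $b=\inf_Y|g'|$, and set
$$
G=\frac{g-g(\underline M)}b,\qquad s=\frac{s_\theta-g(\underline M)}b,\qquad f=G(p_0).
$$
On $Y$ we have $|G'|\ge1$ and $\|G\|_{C^m}\lesssim1$. Hence $f$ is $\alpha$-smooth with norm $\lesssim1$, and the inverse $H$ of $G$ satisfies $\|H\|_{C^m}\lesssim1$ on $G(Y)$. On $I$ the function $s$ is a polynomial in $\mathcal Q$. For $y\in Y$, we have $s(x)=G(y)$ exactly when $p_\theta(x)=y$. Let $\eta>0$ be the distance from the range of $p_0$ to the endpoints of $Y$, and take $\delta_0\le\eta$.

By the mean value theorem for integrals, each bin $\Delta\subset I$ contains a point $x_\Delta$ with $(p_\theta-p_0)(x_\Delta)=a_\Delta-a_\Delta^0$. Under either hypothesis $p_\theta(x_\Delta)\in Y$, and so $|(s-f)(x_\Delta)|\le K\delta_I$. Let $T$ be the Taylor polynomial of $f$ at a point of $I$. Applying Lemma 1(c) to $s-T$ and Lemma 1(a) to $f-T$, we obtain
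$$
|s-f|_I\le|s-T|_I+|T-f|_I\lesssim\max_{\Delta\subset I}|(s-T)(x_\Delta)|+\epsilon_n\lesssim\delta_I.\tag{8}
$$

Next, $s(I)\subset G(Y)$. This is clear if $p_\theta(I)\subset Y$. Otherwise it follows from (8) when $\delta_0$ is small, because the range of $f$ lies at distance at least $\eta$ from the endpoints of $G(Y)$. Thus $p_\theta=H(s)$ and $p_0=H(f)$ on $I$.

By the chain rule, $h^rD^r\{H(u)\}$ is, for $r\in R$, a fixed polynomial in the quantities $H^{(j)}(u)$ with $j\le m-1$ and $h^\beta D^\beta u$ with $\beta\in R$. Under either hypothesis $\delta_I\lesssim1$, so these quantities are bounded for both $u=s$ and $u=f$. By (8), their values for $u=s$ and $u=f$ differ by $O(\delta_I)$. Hence $|H(s)-H(f)|_I\lesssim\delta_I$. ∎

*Proof (Theorems 1 and 2)* By Lemma 2 and (A6), it suffices to prove the bounds in (3) when
$$
\mathrm{KL}(\hat\pi,\pi_0)\le M_0\epsilon_n^2,\qquad\mathrm{KL}(\hat\pi,\pi_\theta)\le M_0\epsilon_n^2,\qquad\kappa(c_\theta)\le K.
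$$
In case (iii) we may also assume that $p_\theta$ takes its values in $Y$. Since $\sum_\Delta(\sqrt{\nu(\Delta)}-\sqrt{\pi(\Delta)})^2\le\mathrm{KL}(\nu,\pi)$, the triangle inequality gives
$$
\sum_\Delta\Big(\sqrt{a_\Delta}-\sqrt{a^0_\Delta}\Big)^2\le4M_0N\epsilon_n^2.
$$
The averages $a_\Delta$ are uniformly bounded. In cases (i) and (ii) this follows from the last display and (4), and in case (iii) it is assumed. Consequently
$$
\sum_I\delta_I^2\lesssim J\epsilon_n^2.\tag{9}
$$

In case (i) the right side of (9) tends to zero, so $\delta_I\le\delta_0$ for every cell. In case (iii), $p_\theta(I)\subset Y$ for every cell. In both cases Lemma 3 applies to all cells, and for $r\in R$ it yields
$$
\|D^r(p_\theta-p_0)\|_2\lesssim h^{-r}\Big(\frac1J\sum_I\delta_I^2\Big)^{1/2}\lesssim\epsilon_{n,r},\qquad
\|D^r(p_\theta-p_0)\|_\infty\lesssim h^{-r}\max_I\delta_I\lesssim\sqrt J\,\epsilon_{n,r}.
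$$

It remains to reduce the boundary case (ii) to case (iii). The binomial Chernoff bound gives probability at most $e^{-n\pi_0(\Delta)/8}$ to the event $\hat\pi(\Delta)<\pi_0(\Delta)/2$, and here $n\pi_0(\Delta)\gtrsim\sqrt n$. So almost surely, for large $n$, every bin has $\hat\pi(\Delta)\gtrsim1/J\asymp\epsilon_n^2$. Now $\mathrm{KL}(\hat\pi,\pi_\theta)$ is the sum of the non-negative terms
$$
\hat\pi(\Delta)\log\frac{\hat\pi(\Delta)}{\pi_\theta(\Delta)}-\hat\pi(\Delta)+\pi_\theta(\Delta),
$$
so each of them is $\lesssim\hat\pi(\Delta)$. This forces $\pi_\theta(\Delta)\gtrsim\hat\pi(\Delta)$, and therefore $a_\Delta\asymp1$.

Each bin contains a point where $p_\theta=a_\Delta$, and $\log p_\theta\in\mathcal Q$ on each cell. Lemma 1(c) thus gives $\|\log p_\theta\|_\infty\lesssim1$. For the exponential link, (A1) and (A6) hold for every compact interval $Y\subset(0,\infty)$. We may therefore enlarge $Y$ and apply case (iii). ∎

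*Proof (Remark 1)* Let $s_w$ be the approximation to $p_0$ from Lemma 1(b), and put $\theta_{0,j}=w_j\int B_j/\int s_w$. Since $\int B_j\asymp1/J$, we have $\theta_{0,j}\asymp1/J$, and $\|p_\theta-p_0\|_\infty\lesssim\epsilon_n$ on $U=\{\|\theta-\theta_0\|_\infty\le\epsilon_n/J\}$. Lemma 2 follows with this $U$, and so does (9). The argument for (8), with $s=p_\theta$ and $f=p_0$, gives $|p_\theta-p_0|_I\lesssim\delta_I$ on every cell without further conditions. We then sum and maximize as before. ∎

*Proof (Proposition 1)* In each case we construct, for $J\ge2$, a vector $\theta^*$ whose density $p^*_J=p_{\theta^*}$ satisfies
$$
\|\theta^*\|_\infty\le\log(4J),\qquad\int1/p_J^*\le1+CJ^{-2\alpha}.\tag{10}
$$
Let $\Pi$ give weight $1-w$ to the point $\theta^*$ and weight $w=J^{-AJ}$ to the standard normal law on $\mathbb R^J$, where $A\ge1$ is a constant.

For $\theta_0\in[-L,L]^J$ and $\epsilon\le1$, we have $\Pi(\|\theta-\theta_0\|_2\le\epsilon)\ge w(c_L\epsilon/\sqrt J)^J$ with $c_L>0$. This gives the first part of (2). The second part holds because, for $M\ge4$,
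$$
\Pi(\|\theta\|_\infty>M)\le4Je^{-M}+2Je^{-M^2/2}\le Je^{-M/2}.
$$
Apply (7) with $U=\{\theta^*\}$ and $F=U^c$. It gives $\{E_0\Pi_n(F)\}^2\le2w\exp(CnJ^{-2\alpha})$. Since $nJ^{-2\alpha}\asymp J\log J$, a large $A$ makes $E_0\Pi_n(F)$ summable in $n$. Hence $\Pi_n\{\theta=\theta^*\}\to1$ almost surely.

(a) Put $k=e^{4J}$ and consider the increasing densities
$$
v_J(x)=\frac{ke^{kx}}{e^k-1},\qquad u_J=1-e^{-J}+e^{-J}v_J.
$$
As $\|v_J\|_2^2\ge k/2$ and $v_J'=kv_J$, we have $\|D^r(u_J-1)\|_2\ge e^{-J}(\sqrt{k/2}-1)\to\infty$ for every $r$.

The functions $l_J(x)=\log J+x/(2J)$, $J\geq2$, map $[0,1]$ onto disjoint intervals. Define $\Psi(t)=e^t$ for $t\le0$ and $\Psi(l_J(x))=C_Ju_J(x)$. Choose the constants $C_J\to\infty$ so that $C_2u_2(0)>1$ and $C_{J+1}u_{J+1}(0)>C_Ju_J(1)$. Each piece is smooth with positive derivative, and the values increase across each gap. We can therefore fill the gaps so that $\Psi$ is $C^\infty$ with $\Psi'>0$.

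By Marsden's identity, $l_J=s_{\theta^*}$ for a vector $\theta^*$ with coordinates in $l_J([0,1])$. Then $p_J^*=u_J\ge1-e^{-J}$, and (10) holds.

For (b) and (c), take $\theta^*=(t,0,\dots,0)$, where $t>0$ solves $\cosh t=1+J^{1-2\alpha}$. Then $e^t\le4J$. The first B-spline is $B_1(x)=(1-x/h)_+^{q-1}$, so $1\le c_{\theta^*}\le1+he^t\to1$. By symmetry,
$$
\int\frac1{p_J^*}=\iint\cosh\big(tB_1(x)-tB_1(y)\big)\,dx\,dy\le1+2h(\cosh t-1),
$$
which proves (10).

(b) If $\alpha<1/2$, then $t\asymp\log J$. On $[0,h/(qt)]$ we have $B_1\ge1-1/t$, and hence $p_J^*-1\gtrsim J^{1-2\alpha}$. Both ratios in the statement are therefore at least a constant times $J^{1/2-\alpha}/\sqrt{\log J}$, which tends to infinity.

(c) If $\alpha\ge1/2$, then $t\asymp J^{1/2-\alpha}\asymp\sqrt J\,\epsilon_n$. The case $r=0$ follows from $p_J^*(0)-p_J^*(1)\gtrsim t$. Let $1\le r<\alpha$, so that $r\le q-1$. On $(0,h)$, the $r$th derivative of every term of $e^{tB_1}=\sum_it^iB_1^i/i!$ is zero or has sign $(-1)^r$. Keeping only the term $i=1$ and letting $x\downarrow0$ gives $\|D^rp_J^*\|_\infty\gtrsim th^{-r}\asymp\sqrt J\,\epsilon_{n,r}$. ∎
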